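# Differentially Private Functional Linear Regression from Noisy Discrete Observations: Exact Asymptotic Risk in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax prediction risk, constant included, of functional linear regression under $\rho$-zero concentrated differential privacy when each of $n$ curves is measured with noise at $m$ independent uniform points. The curves and errors are Gaussian, the covariance is comparable to a power-law diagonal matrix, and the slope lies in a Sobolev ellipsoid of order above $1/2$. We assume that $\rho n^2$ is at least a positive power of $n$ and that $m$ exceeds a fixed power of $\log n$. The risk is then asymptotic to the value of a convex program. For a diagonal power-law covariance, this value has a closed form in each of four phases. To our knowledge the result is new even without privacy, where only rates were known for discretely observed curves.

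The lower bound rests on a sharp private information inequality. It is attained by an estimator that uses the noise variances and the decay bounds on the covariance, but knows neither the covariance nor, within fixed ranges, the smoothness and radius of the ellipsoid. The covariance need not commute with the ellipsoid. The main device is a randomized Taylor expansion that applies a bounded nonlinear score, with negligible bias, to a residual that is never observed.

## 1 Introduction

Glucose traces, growth curves and absorbance spectra are recorded at finitely many points and with error. When the curves belong to people, whatever is learned from them must also be released privately. The accuracy of a regression on such data depends on the number of subjects $n$, the number of measurements per subject $m$, and the privacy budget $\rho$.

Li and Cai [2025] posed this problem for functional linear regression (FLR). For fully observed curves they found the private minimax rate up to a logarithmic factor. For discretely observed curves they proved an upper bound and drew a phase diagram from it, without a matching lower bound. Their discretization term does not decrease with $n$.

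Rates alone do not say which procedure uses the data fully, or how many measurements compensate for a smaller budget. These questions concern the minimax risk itself, and two obstacles stand in the way of computing it.

- *The efficient score is nonlinear in an unobserved residual.* Under privacy, efficiency calls for bounded functions of the residual. With discrete data the residual can only be approximated, and inserting the approximation into a nonlinear function creates a bias that does not average out over subjects.
- *The covariance is unknown and not aligned with the basis.* It determines the loss, the information in a record and the best allocation of privacy noise. The problem therefore does not separate into coordinates.

### 1.1 Problem Formulation

Fix an orthonormal basis $(e_j)$ of $L^2[0,1]$ and identify functions with their coefficient sequences. We observe $n$ independent copies of the record $Z=((t_l,z_l)_{l\le m},y)$, where

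$$X=\sum_j u_je_j,\quad u\sim N(0,\Sigma),\qquad y=\langle X,\beta\rangle+\sigma\epsilon,\qquad z_l=X(t_l)+\sigma_{\rm x}\epsilon_l .$$

The $t_l$ are uniform on $[0,1]$, the errors $\epsilon,\epsilon_l$ are standard normal, and all of these and $X$ are independent. The case $m=\infty$ means that $X$ is observed. The loss is the excess prediction risk, which for a linear predictor equals $|\hat\beta-\beta|_\Sigma^2=\langle\hat\beta-\beta,\Sigma(\hat\beta-\beta)\rangle$. Put

$$A={\rm diag}(j^\alpha),\qquad D={\rm diag}(j^{-\gamma}),\qquad \Theta(\alpha,Q)=\{\beta:\langle\beta,A\beta\rangle\le Q\},$$

and write $r=\alpha+\gamma$ and $\nu=\sigma_{\rm x}^2/m$.

**Definition 1.1** ($\rho$-zCDP). An algorithm is $\rho$-zCDP if its output laws on any two data sets that differ in one record have Rényi divergence $D_\lambda\le\rho\lambda$ for every $\lambda>1$. The value $\rho=\infty$ imposes no constraint.

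**Assumption 1.2.** The following conditions hold throughout, with fixed constants.

1. The $e_j$ are continuous and uniformly bounded, and $\sigma,\sigma_{\rm x}>0$ are fixed.
2. $c_0^{-1}D\preceq\Sigma\preceq c_0D$, with $\gamma>1$.
3. $(\alpha,Q)\in[\alpha_0,\alpha_1]\times[Q_0,Q_1]$, with $\alpha_0>1$ and $Q_0>0$.
4. $\rho n^2\ge n^{a_0}$, with $a_0>0$.

Condition 2 allows unknown eigenfunctions and requires no eigenvalue gaps. It implies the covariance conditions under which Li and Cai draw their phase diagram. Their upper bound also covers sub-Gaussian errors, larger classes and the common design, which we do not treat.

### 1.2 Our Contribution

Under Assumption 1.2, and for $m$ above a fixed power of $\log n$, we show that the minimax risk is asymptotic to

$$\min_H\Big\{Q\,\|(H-I)S^{1/2}A^{-1/2}\|^2+\sigma^2\,\|H(I+\nu S^{-1})^{1/2}\|_{n,\rho}^2\Big\}. \tag{1}$$

Here $S$ is a leading block of $\Sigma$ specified in Section 3.1, and $\|\cdot\|_{n,\rho}$ is a matrix norm defined in Section 2.2. The formula separates three effects.

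- *Privacy enters only through the norm.* Its square passes from $n^{-1}$ times the squared Frobenius norm to $\pi/(\rho n^2)$ times the squared trace norm.
- *Discretization enters only through $\nu$.* The usual empirical scores $m^{-1}\sum_lz_le_j(t_l)$ also carry the sampling variability of the curve itself. That part of their noise can be removed.
- *Adaptation is free to first order.* The lower bound holds when $\Sigma,\alpha,Q$ are known, and one estimator attains it without knowing them.

### 1.3 Related Work

**Functional linear regression.** Without privacy, Yan and Yao [2026a] obtained the minimax rates for discretely observed curves. These are the first two terms of (4) below. Yan and Yao [2026b] attain them by principal components and describe related work of Cai and Li for trigonometric eigenfunctions. Sphabmixay [2026] treats fine grids. Exact constants over ellipsoids go back to Pinsker [1980], and sharp adaptation to Efromovich and Pinsker [1984]. Meister [2011] obtained sharp constants for fully observed, non-private FLR through asymptotic equivalence.

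**Statistical analysis of DP algorithms.** Private rates are known for linear and nonparametric regression [Cai, Wang and Zhang, 2021, 2023] and for functional means [Xue, Lin and Yu, 2024]. Bombari et al. [2025] use aggressive clipping to remove logarithms from the rate of private linear regression. Nikolov and Tang [2023] use the Hammersley–Chapman–Robbins inequality to show that Gaussian mechanisms are nearly optimal among unbiased ones. Our information inequality sharpens their idea and combines it with the Hájek projection.

**Other borrowed ideas.** The program defining our norm is of the bounded-influence type studied by Hampel et al. [1986]. Bias reduction by Taylor expansion with independent copies appears in functional estimation [Koltchinskii and Li, 2023]. We use it inside a single record, together with a control variate. Preconditioning by a private covariance estimate follows Li and Cai [2025], and our selection rule is in the spirit of Goldenshluger and Lepski [2011].

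### 1.4 Organization of the Paper

Section 2 develops the finite-dimensional tools. Section 3 gives the estimator, the matching bounds and the phase diagram. Section 4 discusses what remains open. All proofs are in the supplement that follows it.

**Notations.** The Euclidean norm is $|a|$, and $\langle a,b\rangle_M=a^\top Mb$, $|a|_M^2=\langle a,a\rangle_M$. The operator, Frobenius and trace norms are $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_1$, and $s_j(M)$ is the $j$th largest singular value. Subscripts $\le d$ and $>d$ denote leading and trailing parts. Vectors are padded with zeros, and $A,D$ are truncated, as needed. The letter $\xi$ denotes a standard normal variable.

Constants $c,C$ and all $o(\cdot)$ terms depend only on the fixed constants of Assumption 1.2. The symbol $\ell$ denotes a factor of at most $C\log^Cn$ that may change between occurrences. A quantity is *tiny* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has tiny probability.

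## 2 Differentially Private Estimation in Finite Dimension

### 2.1 General DP Mechanisms

For a vector or matrix $Y$ computed from each of $n'$ records, $\mathsf{Mean}_R[Y]$ is defined as follows. Project each $Y_i$ onto the Euclidean ball of radius $R$, take the average, and add independent $N(0,2R^2/(\rho n'^2))$ noise to each entry.

**Lemma 2.1** (Bun and Steinke, 2016). *The mechanism $\mathsf{Mean}_R$ is $\rho$-zCDP, and post-processing preserves $\rho$-zCDP.*

A sequence of such calls on disjoint batches is also $\rho$-zCDP, even if each call depends on earlier outputs. Indeed, a changed record affects one call, and the later calls are post-processing of it.

### 2.2 A Matrix Norm for the Private Variance

For $h\in\mathbb R^d$, define

$$V(h)=\inf\Big\{\frac1n\sum_j\mathbb Eg_j(\xi)^2+\frac2{\rho n^2}\sum_j\tau_j\ :\ \mathbb E[\xi g_j(\xi)]=h_j,\ \ \sup_s\sum_j\frac{g_j(s)^2}{\tau_j}\le1\Big\}.$$

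The infimum is over measurable functions $g_j$ and numbers $\tau_j\ge0$, with $0/0=0$. The function $g_j$ is the transformation of the residual used in direction $j$, and $\tau_j$ sets the privacy noise in that direction. For a matrix $G$, put $\|G\|_{n,\rho}^2=V(s_1(G),s_2(G),\dots)$.

**Lemma 2.2.**

1. *The function $\|\cdot\|_{n,\rho}$ is a unitarily invariant norm. In particular, $\|M_1GM_2\|_{n,\rho}\le\|M_1\|\,\|G\|_{n,\rho}\|M_2\|$.*
2. *For every $G$,*
$$\frac{\|G\|_F^2}n+\frac{\pi\|G\|_1^2}{\rho n^2}\le\|G\|_{n,\rho}^2\le\frac\pi2\frac{\|G\|_F^2}n+\frac{\pi\|G\|_1^2}{\rho n^2}.$$
3. *If $d/(\rho n)\to0$, then $\|G\|_{n,\rho}^2=(1+o(1))\|G\|_F^2/n$ uniformly over $G$ of rank at most $d$.*

### 2.3 An Information Inequality

In Gaussian linear regression, the score is the residual times the covariate. The next theorem allows a perturbation of this form, which discrete observation requires.

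**Theorem 2.3.** *Let $Z=(\zeta,\xi)$, with $\zeta$ independent of $\xi$. Suppose that $\mathbb E\,a(\zeta)a(\zeta)^\top\preceq I$ and that some measure-preserving involution of $\zeta$ changes the sign of $a$. Let $b(Z)$ be centered with $\mathbb Ebb^\top\preceq\delta^2I$, and put $\mathsf s=\xi a+b$. For a bounded vector statistic $T$ of $n$ independent copies of $Z$, let $G=\mathbb E[T\sum_i\mathsf s(Z_i)^\top]$. Then*

$$\|G\|_F^2/n\le(1+\delta)^2\,{\rm tr\,Cov}(T).$$

*If $T$ is $\rho$-zCDP with $\rho\le1$, then, for an absolute constant $C$,*

$$\|G\|_{n,\rho}^2\le(1+C\sqrt\rho)(1+3\delta)^2\,{\rm tr\,Cov}(T).$$

## 3 Differentially Private Functional Linear Regression

### 3.1 The Risk Formula

Put

$$\omega_x=1+\frac{x^\gamma}m,\qquad v(x)=\omega_x\Big(\frac xn+\frac{x^2}{\rho n^2}\Big). \tag{2}$$

Let $p=p(\alpha)$ be the largest power of two with $p^rv(p)\le1$. Then $v(p)\asymp p^{-r}$, and $n^c\le p\le n^{1/3}$ for large $n$. Write $d_x=\lceil x\log n\rceil$ and $W_S=(I+\nu S^{-1})^{1/2}$. Let $\mathcal L(H;S)$ be the objective in (1), and define

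$$\Phi=\min_{H\in\mathbb R^{d_p\times d_p}}\mathcal L(H;\Sigma_{\le d_p}). \tag{3}$$

**Proposition 3.1.** *Under Assumption 1.2,*

$$\Phi\asymp p^{-r}\asymp n^{-\frac r{r+1}}+(nm)^{-\frac r{r+\gamma+1}}+(\rho n^2)^{-\frac r{r+2}}+(\rho n^2m)^{-\frac r{r+\gamma+2}}. \tag{4}$$

### 3.2 The Estimator

A *level* is a power of two $x\in[p(\alpha_1),p(\alpha_0)]$. At level $x$ we work in dimension $d=d_x$. The empirical scores of a set $I$ of measurement indices are $|I|^{-1}\sum_{l\in I}z_le_j(t_l)$. Let $\hat u',\hat u''\in\mathbb R^d$ be the empirical scores of the two halves of a record. When $m=\infty$, all empirical scores, and the vector $w$ below, are replaced by the true scores.

The first algorithm spends a vanishing fraction of the subjects on pilot estimates and on choosing a filter.

**Algorithm 1: Private pilot estimation and filter selection.** Each call of $\mathsf{Mean}$ uses a fresh batch of $\lfloor n/\log^3n\rfloor$ records. Let $C_1$ be a large constant.

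1. At the top level $x$, take $R=\omega_xx\log^{C_1}n$ and let $\tilde\Sigma$ be the symmetric part of
$$D^{1/2}\,\mathsf{Mean}_R[D^{-1/2}\hat u'\hat u''^\top D^{-1/2}]\,D^{1/2}.$$
Replace it by $D$ unless $(2c_0)^{-1}D\preceq\tilde\Sigma\preceq2c_0D$. At each level write $\tilde S=\tilde\Sigma_{\le d}$.
2. At each level take $R=\sqrt{\omega_xx}\log^{C_1}n$ and define
$$\mathcal N_x(b)=b+\tilde S^{-1}D^{1/2}\,\mathsf{Mean}_R[D^{-1/2}\hat u'(y-b^\top\hat u'')].$$
Starting from $0$, apply $\mathcal N_x$ a total of $\lceil\log n\rceil$ times, projecting in $|\cdot|_D$ onto $\Theta(\alpha_0,Q_1)\cap\mathbb R^d$ after each step. Call the result $b_x$. Let $b_x^{(1)},b_x^{(2)}$ be two further evaluations of $\mathcal N_x(b_x)$, without projection.
3. A *candidate* $\mathsf c$ consists of a level $x$ and a point of a grid of mesh $\log^{-2}n$ in $[\alpha_0,\alpha_1]\times[Q_0,Q_1]$. Let $H_{\mathsf c}$ minimize $\mathcal L(\cdot\,;\tilde S)$ at that grid point, subject to $\|H\|\le\log^{1/4}n$. Put
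$$\bar H_{\mathsf c}=\tilde S^{-1/2}H_{\mathsf c}\tilde S^{1/2},\qquad G_{\mathsf c}=H_{\mathsf c}W_{\tilde S},\qquad {\rm pen}(\mathsf c)=\sigma^2\|G_{\mathsf c}\|_{n,\rho}^2+\frac{v(x)}{\log n}.$$
4. For a candidate $\mathsf c$ at level $x\le x'$, put
$$\hat E(\mathsf c,x')=\big\langle\bar H_{\mathsf c}b_x^{(1)}-b_{x'}^{(1)},\ \bar H_{\mathsf c}b_x^{(2)}-b_{x'}^{(2)}\big\rangle_{\tilde\Sigma}+{\rm pen}(\mathsf c).$$
Let $\hat\Delta(\mathsf c,\mathsf c')=\hat E(\mathsf c,x')-\hat E(\mathsf c',x')$, where $x'$ is the larger of the two levels. Return a candidate that minimizes $\max_{\mathsf c'}\hat\Delta(\mathsf c,\mathsf c')$.

The second algorithm needs a nearly optimal score that is smooth and spread over many directions.

**Lemma 3.2.** *Let $G=G_{\mathsf c}$ belong to a candidate at level $x$, and put $\rho_x=\min(\rho,d_x\log n/n)$. There are a $d\times d$ matrix $L$ and a smooth function $F:\mathbb R\to\mathbb R^{d\times d}$ with $L\,\mathbb EF'(\xi)=G$ such that*

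$$\Big(\frac{\mathbb E\|LF(\xi)\|_F^2}n+\frac{2\|L\|_F^2}{\rho_xn^2}\Big)^{1/2}\le(1+o(1))\|G\|_{n,\rho}+\frac{C\sqrt{v(x)}}{\log n} \tag{5}$$

*and, with $\ell$ independent of $j\ge0$,*

$$\sup_s\|F(s)\|_F\le1,\qquad\sup_s\|F^{(j)}(s)\|\le\ell x^{-1/2}\sqrt{j!}\,\log^jn,\qquad\|L\|^2\le\ell\omega_xx. \tag{6}$$

**Algorithm 2: Efficient private correction.** Take the selected candidate $\mathsf c$, its level $x$, the pilot $b=b_x$, and the pair $(L,F)$ from Lemma 3.2. Put $k=\lceil\log n\rceil$, $\Omega=\tilde S+\nu I$ and $\varphi=(e_1,\dots,e_d)^\top$. Apply steps 1–4 to each of the $n_2=(1-o(1))n$ unused records.

1. Split the measurement indices into groups $I_0,\dots,I_k,I'$ of size $m_1=\lfloor m/\log^2n\rfloor$ and a remaining group $I''$ of size $m_2$.
2. For $0\le a\le k$, compute $\xi_a=\sigma^{-1}\big(y-m_1^{-1}\sum_{l\in I_a}z_lb(t_l)\big)$. Then form
$$\hat F=\sum_{j=0}^k\frac{F^{(j)}(\xi_0)}{j!}\prod_{a=1}^j(\xi_a-\xi_0).$$
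3. Let $\tilde u$ consist of the first $\lceil m^{1/4}\rceil$ empirical scores of $I'$, and let $\tilde X=\sum_j\tilde u_je_j$. Compute
$$w=\tilde u_{\le d}+\frac1{m_2}\sum_{l\in I''}\big(z_l-\tilde X(t_l)\big)\varphi(t_l).$$
4. Put $\chi=\hat F\,\Omega^{-1/2}w$.

With budget $\rho_x$ and radius $R=1+(\log n)^{-1/2}$, return

$$\hat\beta=\bar H_{\mathsf c}b+\sigma\tilde S^{-1/2}L\;\mathsf{Mean}_R[\chi].$$

All choices can be made measurable by rounding $\tilde\Sigma$ to a fine finite grid. The batches are disjoint, so Section 2.1 gives the privacy guarantee.

**Proposition 3.3.** *The estimator $\hat\beta$ is $\rho$-zCDP.*

### 3.3 Exact Minimax Risk

**Theorem 3.4.** *Under Assumption 1.2 there is a constant $C_*$ such that, uniformly over $(\log n)^{C_*}\le m\le\infty$ and all admissible $\rho,\Sigma,\alpha,Q$,*

$$\sup_{\beta\in\Theta(\alpha,Q)}\mathbb E|\hat\beta-\beta|_\Sigma^2\le(1+o(1))\,\Phi .$$

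*The estimator uses $n,m,\rho$, the basis and the fixed constants of Assumption 1.2. It does not use $\Sigma,\alpha,Q$.*

The matching lower bound needs no condition on $m$.

**Theorem 3.5.** *Under Assumption 1.2, uniformly over $1\le m\le\infty$ and all admissible $\rho,\Sigma,\alpha,Q$,*

$$\inf_{\hat\zeta}\sup_{\beta\in\Theta(\alpha,Q)}\mathbb E\big[\hat\zeta(X_{\rm new})-\langle X_{\rm new},\beta\rangle\big]^2\ge(1-o(1))\,\Phi .$$

*The infimum is over all $\rho$-zCDP predictors, including nonlinear ones and ones that depend on $\Sigma,\alpha,Q$.*

### 3.4 The Phase Diagram

**Corollary 3.6.** *Under the conditions of Theorem 3.4, let $\Sigma=D$. The minimax risk is asymptotic to*

$$\inf_{x>0}\Big\{Qx^{-r}+\sigma^2V\Big(\big((1-(j/x)^{r/2})_+\sqrt{1+\nu j^\gamma}\,\big)_{j\le d_p}\Big)\Big\}. \tag{7}$$

*In each phase of the table below, this is asymptotic to $\frac{q+r}q\,Q^{q/(q+r)}\,\mathsf w^{r/(q+r)}$.*

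| Phase | Conditions | $q$ | $\mathsf w$ |
|---|---|---|---|
| Dense, statistical | $m\gg p^\gamma,\ \rho n\gg p$ | $1$ | $\dfrac{r\sigma^2}{(q+r)(2q+r)\,n}$ |
| Sparse, statistical | $m\ll p^\gamma,\ \rho n\gg p$ | $\gamma+1$ | $\dfrac{r\sigma^2\sigma_{\rm x}^2}{(q+r)(2q+r)\,nm}$ |
| Dense, private | $m\gg p^\gamma,\ \rho n\ll p$ | $2$ | $\dfrac{4\pi r\sigma^2}{q(q+r)^2\,\rho n^2}$ |
| Sparse, private | $m\ll p^\gamma,\ \rho n\ll p$ | $\gamma+2$ | $\dfrac{4\pi r\sigma^2\sigma_{\rm x}^2}{q(q+r)^2\,\rho n^2m}$ |

The first row is Pinsker's constant. The discretization region of Li and Cai [2025], where their bound is $(m/\log n)^{-r/\gamma}$, splits into the two sparse phases. In both, the risk continues to fall with $n$. In the last phase, doubling the number of measurements per curve has the same first-order effect as doubling $\rho$. Formula (7) also covers the boundaries between phases.

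## 4 Discussion

Under our assumptions, a vanishing fraction of the subjects suffices to learn the covariance and the filter. Within each remaining record, a vanishing fraction of the measurements suffices to evaluate a nonlinear function of the residual. This explains why neither the unknown covariance nor the unobserved residual contributes to (1).

We have not proved a sharp upper bound for bounded or very slowly growing $m$. We also do not treat the common design, non-Gaussian curves or exact constants under $(\epsilon,\delta)$-DP. The results are asymptotic, and we make no claim about running time or small-sample performance.

## Supplement

### A Proofs for Section 2

We use Bessel's inequality in the following form: if $\mathbb Eaa^\top\preceq I$, then $\|\mathbb EYa^\top\|_F^2\le\mathbb E|Y|^2$.

**Proof of Lemma 2.2.** The program defining $V$ is jointly convex in $(h,g,\tau)$, so $V$ is convex. The substitution $(g,\tau)\mapsto(cg,c^2\tau)$ shows that $V$ is homogeneous of degree two. It is also invariant under permutations and sign changes.

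Every feasible pair satisfies $\mathbb Eg_j^2\ge h_j^2$ and

$$\sum_j|h_j|\le\mathbb E\Big[|\xi|\sum_j|g_j(\xi)|\Big]\le\sqrt{2/\pi}\,\Big(\sum_j\tau_j\Big)^{1/2}.$$

This gives the lower bound in part 2.

For a function $\psi$ with $|\psi|\le b$ and $\mathbb E\xi\psi(\xi)>0$, the choice

$$g_j=\frac{h_j\psi}{\mathbb E\xi\psi},\qquad\tau_j=\frac{b^2|h_j|\sum_i|h_i|}{(\mathbb E\xi\psi)^2}$$

is feasible. Taking $\psi={\rm sign}$ gives the upper bound in part 2. For part 3, let $\psi$ be truncation at $b$, where $b\to\infty$ and $b^2d/(\rho n)\to0$, and use $\|G\|_1^2\le d\|G\|_F^2$.

Thus $\sqrt V$ is a symmetric gauge function. By von Neumann's theorem, a symmetric gauge function of the singular values is a unitarily invariant norm [Bhatia, 1997, Chapter IV]. This proves part 1. ∎

**Proof of Theorem 2.3.** Put

$$\psi_i(z)=\mathbb E[T\mid Z_i=z]-\mathbb ET,\qquad\psi=\sum_i\psi_i,\qquad\Gamma=\mathbb E\,{\rm Cov}(T\mid Z_1,\dots,Z_n).$$

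Then $G=G_1+G_2$, where $G_1=\mathbb E[\psi\,\xi a^\top]$ and $G_2=\mathbb E[\psi b^\top]$. Orthogonality of the Hájek projection gives

$${\rm tr\,Cov}(T)\ge\sum_i\mathbb E|\psi_i|^2+{\rm tr}\,\Gamma\ge\mathbb E|\psi|^2/n+{\rm tr}\,\Gamma. \tag{8}$$

The first claim follows from Bessel's inequality. Now assume that $T$ is $\rho$-zCDP with $\rho\le1$.

*Step 1: three adjacent data sets.* Fix all records except the $i$th. Let $q,q',q''$ be the output densities when that record equals $z,z',z''$. Under $q'$, both $Y=\log(q/q')$ and $Y=\log(q'/q'')$ satisfy

$$\mathbb Ee^{\lambda|Y|}\le2e^{2\rho\lambda^2}\qquad(\lambda\ge1),$$

by zCDP in the two directions. Since $|e^Y-1|\le\sqrt\rho\,e^{2|Y|/\sqrt\rho}$, we obtain $\|e^Y-1\|_{L^4}\le C\sqrt\rho$. Hence

$$\int\frac{(q-q')^2}{q''}=\mathbb E_{q'}\Big[\Big(\frac q{q'}-1\Big)^2\frac{q'}{q''}\Big]\le e^{2\rho}-1+C\rho^{3/2}\le2\rho',\qquad\rho':=\rho(1+C\sqrt\rho).$$

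Fix a vector $\theta$ and center $\theta^\top T$ at its mean under $q''$. By Cauchy–Schwarz, the squared difference between its means under $q$ and $q'$ is at most $2\rho'{\rm Var}_{q''}(\theta^\top T)$. Averaging over $z''$ and the other records gives

$$\big(\theta^\top(\psi_i(z)-\psi_i(z'))\big)^2\le2\rho'\,\theta^\top\Gamma\theta .$$

Put $L=(\rho'n^2\Gamma/2)^{1/2}$. Summing over $i$ shows that $\psi=Lf$, where $f$ is centered and $|f(z)-f(z')|\le2$ for all $z,z'$. By (8),

$$\mathcal C:=\frac{\mathbb E|\psi|^2}n+\frac{2\|L\|_F^2}{\rho n^2}\le\frac{\rho'}\rho\,{\rm tr\,Cov}(T).$$

*Step 2: the main term.* Let $F(s)=\mathbb E[fa^\top\mid\xi=s]$. Only the part of $f$ that is odd under the involution contributes, and that part has length at most one. Bessel's inequality therefore gives $\|F(s)\|_F\le1$ and $\mathbb E\|LF(\xi)\|_F^2\le\mathbb E|\psi|^2$.

Take a singular value decomposition $G_1=\mathbb E[\xi LF(\xi)]=\sum_jh_j\mathsf a_j\mathsf b_j^\top$. Set $g_j=\mathsf a_j^\top LF\mathsf b_j$ and $\tau_j=|L\mathsf a_j|^2$. Then $g_j^2/\tau_j\le|F\mathsf b_j|^2$, so this pair is feasible for $V(h)$, and its cost is at most $\mathcal C$. Thus $\|G_1\|_{n,\rho}^2\le\mathcal C$.

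*Step 3: the perturbation.* Since $|f|\le2$, we have

$$\|G_2\|_F^2\le\delta^2\mathbb E|\psi|^2,\qquad\|G_2\|_1\le\|L\|_F\|\mathbb Efb^\top\|_F\le2\delta\|L\|_F .$$

Lemma 2.2 gives $\|G_2\|_{n,\rho}^2\le2\pi\delta^2\mathcal C$. The triangle inequality completes the proof. ∎

### B The Convex Program

In Sections B and C, put $d=d_p$, $S=\Sigma_{\le d}$, $W=W_S$ and $\Theta=\Theta(\alpha,Q)$. Let $\Pi_q$ be the orthogonal projection onto $S^{1/2}\mathbb R^q$. For $\beta\in\Theta\cap\mathbb R^d$, Assumption 1.2 gives

$$|(\Pi_q-I)S^{1/2}\beta|\le|\beta_{>q}|_\Sigma\le Cq^{-r/2},\qquad\|\Pi_qW\|^2=\max_{a\in\mathbb R^q}\frac{|a|_\Sigma^2+\nu|a|^2}{|a|_\Sigma^2}\le C\omega_q . \tag{9}$$

The $j$th eigenvalue of $S$ is at most $c_0j^{-\gamma}$. Hence, for every $H$,

$$s_{2j-1}(H)\le s_j(HW)\,s_j(W^{-1})\le C\omega_j^{-1/2}s_j(HW). \tag{10}$$

**Proof of Proposition 3.1.** By (9) and Lemma 2.2, $\mathcal L(\Pi_p;S)\le Cp^{-r}$.

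For the reverse inequality, note that $|A^{1/2}a|^2\le c_0p^r|S^{1/2}a|^2$ on $\mathbb R^p$. Suppose the first term of $\mathcal L(H;S)$ is below $cp^{-r}$, with $c$ small. Then $|(H-I)\theta|\le|\theta|/2$ on $S^{1/2}\mathbb R^p$, so $s_p(H)\ge1/2$. By (10), $s_{p/2}(HW)^2\ge c\omega_p$, and Lemma 2.2 gives $\|HW\|_{n,\rho}^2\ge cv(p)$. Thus $\Phi\asymp p^{-r}$. Expanding (2) gives the four terms in (4). ∎

**Proof of Corollary 3.6.** The objective is convex and invariant under conjugation by diagonal sign matrices, so $H$ may be taken diagonal. Given a bias term $Qx^{-r}$, the smallest admissible diagonal entries are $(1-(j/x)^{r/2})_+$. Symmetric gauge functions are monotone, which proves (7).

By Proposition 3.1 and Lemma 2.2, only $x\asymp p$ matters. For such $x$, the argument $h$ of $V$ satisfies $(\sum h_j)^2\asymp p\sum h_j^2$. Hence $V(h)\sim\sum h_j^2/n$ in the statistical phases, and $V(h)\sim\pi(\sum h_j)^2/(\rho n^2)$ in the private phases. The corresponding Riemann sums converge to

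$$\int_0^1s^{q-1}(1-s^{r/2})^2ds=\frac{r^2}{q(q+r)(2q+r)},\qquad\int_0^1s^{q/2-1}(1-s^{r/2})\,ds=\frac{2r}{q(q+r)}.$$

In each phase the objective is therefore asymptotic to $Qx^{-r}+(r\mathsf w/q)x^q$. Its minimum is the stated value. ∎

The next lemma shows that a filter can be repaired on $o(p)$ output directions at no first-order cost. It replaces the coordinatewise arguments of the commuting case. Put $K=\lceil p/\log\log n\rceil$.

**Lemma B.1.** *Let $\|HW\|_{n,\rho}^2\le Cp^{-r}$, and let $\Pi_E$ project onto a subspace $E$ of dimension at most $K$. There is a matrix $H'$ with $\|H'\|\le C(\log\log n)^C$ such that*

$$\|H'W\|_{n,\rho}\le\|HW\|_{n,\rho}+o(p^{-r/2})$$

*and, for all $\beta\in\Theta\cap\mathbb R^d$,*

$$|(H'-I)S^{1/2}\beta|\le|(I-\Pi_E)(H-I)S^{1/2}\beta|+o(p^{-r/2}).$$

*Proof.* Lemma 2.2 gives $s_K(HW)\le C\sqrt{\omega_p}\,p/K$. By (10), $s_{2K}(H)\le C(p/K)^{1+\gamma/2}$.

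Let $\Pi$ project onto the span of $E$ and the top $2K$ left singular vectors of $H$. Take $q=\lceil p(\log\log n)^{1/(2\gamma)}\rceil$ and set

$$H'=(I-\Pi)H+\Pi\,\Pi_q .$$

Then $\|H'\|\le s_{2K}(H)+1$. The matrix $\Pi\,\Pi_qW$ has rank at most $3K$, so (9) gives

$$\|\Pi\,\Pi_qW\|_{n,\rho}^2\le C(q/p)^\gamma(K/p)\,v(p)=o(p^{-r}).$$

Finally, $H'-I=(I-\Pi)(H-I)+\Pi(\Pi_q-I)$, and (9) bounds the contribution of the second term. ∎

**Lemma B.2.** *If $(1-n^{-c})S\preceq\tilde S\preceq(1+n^{-c})S$, then*

$$\min_{\|H\|\le\log^{1/4}n}\mathcal L(H;\tilde S)\le\Phi+o(p^{-r}).$$

*Proof.* Apply Lemma B.1 with $E=\{0\}$ to a minimizer in (3), and call the result $H$. Put $U=\tilde S^{1/2}S^{-1/2}$ and $\tilde H=UHU^{-1}$. Both $U$ and $U^{-1}$ have norm $1+O(n^{-c})$, so $\tilde H$ satisfies the constraint for large $n$.

For the bias term, use $(\tilde H-I)\tilde S^{1/2}=U(H-I)S^{1/2}$. For the variance term, write

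$$\tilde HW_{\tilde S}=U\,H\,(S^{1/2}\tilde S^{-1}S^{1/2})\,W\,(S+\nu I)^{-1/2}(\tilde S+\nu I)^{1/2}.$$

The product of the last two factors has norm $1+O(n^{-c})$. Replacing $S^{1/2}\tilde S^{-1}S^{1/2}$ by $I$ causes an error of rank at most $d$ and operator norm at most $\ell n^{-c}\sqrt{\omega_p}$. Its $\|\cdot\|_{n,\rho}$ norm is $o(p^{-r/2})$. ∎

### C Proof of Theorem 3.5

Let $P=\lceil p\sqrt{\log n}\rceil$, and let $\iota:\mathbb R^P\to\mathbb R^d$ be the inclusion. Restrict $\beta$ to $\Theta\cap\mathbb R^P$. Projecting the predictor in $L^2$ onto the corresponding convex set of linear functionals preserves privacy and does not increase the loss. We may therefore consider a bounded estimator $T\in\mathbb R^d$ of $S^{1/2}\iota\beta$ under squared Euclidean loss.

*Step 1: the information in one record.* Let $\bar u=\mathbb E[u_{\le P}\mid t,z]$ and $\mathsf K_t=\mathbb E[\bar u\bar u^\top\mid t]$. Put

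$$J=\big(\Sigma(\Sigma+\nu I)^{-1}\Sigma\big)_{\le P}.$$

We claim that $\mathbb E\mathsf K_t\preceq J$. For $m=\infty$, both sides equal $\Sigma_{\le P}$.

For finite $m$, let $\phi(t)=\Sigma^{1/2}(e_j(t))_j$, defined as an $\ell^2$ limit of truncations. The conditional covariance of $u$ given $(t,z)$ is $\Sigma^{1/2}(I+M_t)^{-1}\Sigma^{1/2}$, where

$$M_t=\sigma_{\rm x}^{-2}\sum_l\phi(t_l)\phi(t_l)^\top,\qquad\mathbb EM_t=\Sigma/\nu .$$

Convexity of the inverse gives $\mathbb E(I+M_t)^{-1}\succeq(I+\Sigma/\nu)^{-1}$, which proves the claim.

Next we compare $J$ with $J_d=(S(S+\nu I)^{-1}S)_{\le P}$. They agree if $\nu=0$. Otherwise, for $\theta\in\mathbb R^P$, the numbers $|\theta|_J^2$ and $|\theta|_{J_d}^2$ are the maxima of

$$2\langle a,\theta\rangle_\Sigma-|a|_\Sigma^2-\nu|a|^2$$

over $a\in\ell^2$ and $a\in\mathbb R^d$, respectively. Put $\mathsf x=\nu P^\gamma$ and $\varepsilon=(P/d)^\gamma$. Taking $a$ proportional to $\theta$ gives

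$$|\theta|_J^2\ge c|\theta|_\Sigma^2/(1+\mathsf x). \tag{11}$$

The maximizer $a=(\Sigma+\nu I)^{-1}\Sigma\theta$ satisfies $|a|\le|\theta|$, $\nu a=\Sigma(\theta-a)$ and $|\theta-a|_\Sigma\le|\theta|_\Sigma$. Hence

$$|a_{>d}|^2\le C\min(P^\gamma,d^{-\gamma}\nu^{-2})\,|\theta|_\Sigma^2 .$$

Truncating $a$ at $d$ lowers the objective by at most $C(d^{-\gamma}+\nu)|a_{>d}|^2$. By (11), the relative loss is at most

$$C(1+\mathsf x)(\varepsilon+\mathsf x)\min(1,\varepsilon/\mathsf x^2)\le C\sqrt\varepsilon .$$

Therefore

$$J\preceq(1+o(1))J_d. \tag{12}$$

*Step 2: the variance bound.* Put $\mathsf C_t=\Sigma_{\le P}-\mathsf K_t$ and $\sigma_t^2=\sigma^2+\beta^\top\mathsf C_t\beta$. Then $\xi=(y-\bar u^\top\beta)/\sigma_t$ is standard normal and independent of $(t,z)$. The score of a record is

$$\frac{\xi\,\bar u}{\sigma_t}+\frac{(\xi^2-1)\,\mathsf C_t\beta}{\sigma_t^2}.$$

Multiplied by $\sigma J^{-1/2}$, it has the form required in Theorem 2.3, with the involution $z\mapsto-z$. To bound $\delta$, use Cauchy–Schwarz:

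$$(\theta^\top\mathsf C_t\beta)^2\le2|\theta|_J^2\,\big(|\beta|_\Sigma^2+\nu|\beta|^2\big)+2(\theta^\top\mathsf K_t\theta)\,|\beta|_\Sigma^2 .$$

Taking expectations shows that $\delta\le C|\beta|$.

Let $B(\beta)$ be the Jacobian of $\mu(\beta)=\mathbb E_\beta T$. Since $T$ is bounded, we may differentiate under the integral. Uniformly over $|\beta|\le n^{-c}$,

$${\rm tr\,Cov}_\beta(T)\ge(1-o(1))\,\sigma^2\|B(\beta)J^{-1/2}\|_{n,\rho}^2. \tag{13}$$

For $\rho\le n^{-1/2}$, this is the second claim of Theorem 2.3. For larger $\rho$ we have $d/(\rho n)\to0$, and it follows from the first claim and Lemma 2.2(3).

*Step 3: Gaussian priors.* Let $\mathcal U$ be the set of $P\times P$ matrices with $0\preceq\mathsf U\preceq I/K$ and ${\rm tr}\,\mathsf U\le1$. For $\mathsf U\in\mathcal U$, draw

$$\beta\sim N(0,\Lambda),\qquad\Lambda=(1-1/\log n)\,Q\,A^{-1/2}\mathsf UA^{-1/2}.$$

We have $K\ge n^c$ and ${\rm tr}\,\Lambda\le C/K$. By Gaussian concentration, $\beta\in\Theta$ and $|\beta|\le n^{-c}$ w.o.p. The squared bias and the right side of (13) are at most $n^C(1+|\beta|^2)$, so the complementary event contributes a tiny amount to their expectations.

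Let $\bar B=\mathbb EB(\beta)$. Gaussian integration by parts and Bessel's inequality give

$$\mathbb E|\mu(\beta)-S^{1/2}\iota\beta|^2\ge\|(\bar B-S^{1/2}\iota)\Lambda^{1/2}\|_F^2 .$$

Apply Jensen's inequality to (13), and write $M_B=(B-S^{1/2}\iota)A^{-1/2}$. Up to a tiny term, the minimax risk is at least $(1-o(1))\Psi$, where

$$\begin{aligned}\Psi&=\max_{\mathsf U\in\mathcal U}\min_B\Big\{Q\,{\rm tr}(M_B\mathsf UM_B^\top)+\sigma^2\|BJ^{-1/2}\|_{n,\rho}^2\Big\}\\&=\min_B\Big\{\frac QK\sum_{j\le K}s_j(M_B)^2+\sigma^2\|BJ^{-1/2}\|_{n,\rho}^2\Big\}.\end{aligned}$$

The minimax theorem applies because the objective is convex and coercive in $B$, and affine in $\mathsf U$ on a compact convex set.

*Step 4: comparison with $\Phi$.* If $\Psi\ge\Phi$, we are done. Otherwise, let $B$ attain the last minimum. Put

$$U=W^{-1}S^{1/2}\iota,\qquad H=BJ_d^{-1}U^\top W^{-1}.$$

Since $U^\top U=J_d$, we have $HS^{1/2}\iota=B$. By (12),

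$$\|HW\|_{n,\rho}=\|BJ_d^{-1/2}\|_{n,\rho}\le(1+o(1))\|BJ^{-1/2}\|_{n,\rho}\le Cp^{-r/2}.$$

Apply Lemma B.1 with $E$ spanned by the top $K$ left singular vectors of $M_B$. Split $\beta\in\Theta\cap\mathbb R^d$ at coordinate $P$ to obtain

$$|(H'-I)S^{1/2}\beta|\le\sqrt Q\,s_{K+1}(M_B)+o(p^{-r/2})+C(1+\|H'\|)P^{-r/2}.$$

The last term is $o(p^{-r/2})$. Thus $\Phi\le\mathcal L(H';S)\le\Psi+o(p^{-r})$, and Proposition 3.1 completes the proof. ∎

### D Proofs of Lemma 3.2 and Theorem 3.4

Put $r_0=\alpha_0+\gamma$. Every level satisfies

$$n^c\le x\le n^{1/3},\qquad v(x)\le x^{-r_0},\qquad\omega_x\le2x^\gamma. \tag{14}$$

At level $x$, write $d=d_x$ and $S=\Sigma_{\le d}$.

**Proof of Lemma 3.2.** By Lemma 2.2(3), replacing $\rho$ by $\rho_x$ changes the norm of a $d\times d$ matrix by a factor $1+o(1)$. In this proof, $V$ refers to $\rho_x$.

Write $G=\sum_jh_j\mathsf a_j\mathsf b_j^\top$ with $h_j$ decreasing. The constraint on $H_{\mathsf c}$ gives $h_1^2\le\ell\omega_x$. Partition $\{1,\dots,d\}$ into consecutive blocks of sizes between $K'$ and $2K'$, and let $\bar h_j$ be the largest entry in the block of $j$. Then $\bar h_j\le h_{j-2K'}$ for $j>2K'$, so

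$$\sqrt{V(\bar h)}\le\sqrt{V(h)}+\sqrt{\ell\,(K'/x)\,v(x)}.$$

Choose $K'=\lceil x/\log^Cn\rceil$, with $C$ so large that the last term is at most $\sqrt{v(x)}/\log n$.

Take a pair $(g,\tau)$ that is feasible for $\bar h$ and within $v(x)/\log^2n$ of optimal. By convexity, we may average it within blocks. The functions $f_j=(h_j/\bar h_j)g_j/\sqrt{\tau_j}$ then satisfy

$$\sum_jf_j^2\le1,\qquad f_j^2\le1/K',\qquad\sqrt{\tau_j}\,\mathbb E[\xi f_j(\xi)]=h_j .$$

Moreover, $\max_j\tau_j\le\sum_j\tau_j/K'\le\ell\rho_xn^2v(x)/x\le\ell\omega_xx$.

Put $\varsigma=1/\log n$ and smooth these functions by

$$\tilde f_j(s)=\mathbb Ef_j\big(\sqrt{1-\varsigma^2}\,s+\varsigma\xi\big).$$

This preserves both pointwise bounds, does not increase $\mathbb Ef_j^2$, and multiplies $\mathbb E\xi f_j$ by $\sqrt{1-\varsigma^2}$. Differentiating the Gaussian kernel gives $|\tilde f_j^{(i)}|\le\varsigma^{-i}\sqrt{i!/K'}$.

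Let the $j$th column of $L$ be $\sqrt{\tau_j/(1-\varsigma^2)}\,\mathsf a_j$, and let the $j$th row of $F$ be $\tilde f_j\mathsf b_j^\top$. Since $\mathbb EF'(\xi)=\mathbb E\xi F(\xi)$, all the claims follow. ∎

We will repeatedly use the Marcinkiewicz–Zygmund inequality. For i.i.d. vectors $Y_l$ in a Hilbert space and $q\ge2$,

$$\Big\|\frac1N\sum_{l\le N}(Y_l-\mathbb EY_l)\Big\|_{L^q}\le C\sqrt{q/N}\,\|Y_1\|_{L^q}. \tag{15}$$

It may be applied conditionally and then integrated. Assumption 1.2 gives $\|z_l\|_{L^q}\le C\sqrt q$. Since $\alpha_0>1$, it also gives $\sup_t|b(t)|\le C$ for $b\in\Theta(\alpha_0,Q_1)$. By Markov's inequality, an $L^q$ bound with $q=\log^2n$ holds w.o.p. after multiplication by $e$.

Let $\beta_x^\circ=S^{-1}(\Sigma\beta)_{\le d}$ be the $\Sigma$-orthogonal projection of $\beta$ onto $\mathbb R^d$. For a candidate at level $x$, define its ideal risk

$$\mathsf R_{\mathsf c}=|\bar H_{\mathsf c}\beta_x^\circ-\beta|_\Sigma^2+{\rm pen}(\mathsf c).$$

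Because $|\cdot|_\Sigma\asymp|\cdot|_D$,

$$|\beta_x^\circ-\beta_{\le d}|_\Sigma^2\le|\beta_{>d}|_\Sigma^2\le C\mathsf R_{\mathsf c},\qquad v(x)\le\mathsf R_{\mathsf c}\log n. \tag{16}$$

We first show that Algorithm 1 selects a candidate with ideal risk at most $(1+o(1))\Phi$. We then show that Algorithm 2 attains the ideal risk.

#### D.1 The pilot estimates

The vectors $\hat u',\hat u''$ are independent given $(X,y)$, with conditional mean $u_{\le d}$. Orthonormality of the basis and (15) give

$$\mathbb E[D^{-1/2}\hat u'\hat u'^\top D^{-1/2}]\preceq\ell\omega_xI,\qquad\|D^{-1/2}\hat u'\|_{L^q}\le\ell q\sqrt{\omega_xx},\qquad\|y-b^\top\hat u''\|_{L^q}\le Cq .$$

For $C_1$ large, the clipping in Algorithm 1 is therefore inactive w.o.p. and has a tiny effect on means.

In step 1, the clipped summands have norm at most $\ell\omega_xx$ and matrix variance at most $\ell\omega_x^2x$. By matrix Bernstein [Tropp, 2012], an average of $N$ independent $d\times d$ matrices with norm bound $R$ and variance bound $s^2$ deviates from its mean by at most $\ell(s/\sqrt N+R/N)$ w.o.p. A standard Gaussian $d\times d$ matrix has norm at most $\ell\sqrt d$ w.o.p. Together with (14), these bounds give

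$$\|D^{-1/2}(\tilde\Sigma-\Sigma_{\le d})D^{-1/2}\|^2\le\ell\omega_x^2\Big(\frac xn+\frac{x^3}{\rho n^2}\Big)\le\ell\omega_xx\,v(x)\le\ell x^{1-\alpha_0}.$$

Thus, w.o.p. and at every level,

$$(1-n^{-c})S\preceq\tilde S\preceq(1+n^{-c})S. \tag{17}$$

Condition on this event. Since $\mathbb E[\hat u'(y-b^\top\hat u'')]=S(\beta_x^\circ-b)$, we can write

$$\mathcal N_x(b)=\beta_x^\circ+\delta_b+\mathsf e,\qquad|\delta_b|_\Sigma\le Cn^{-c}|b-\beta_x^\circ|_\Sigma+\text{tiny}, \tag{18}$$

where $\mathsf e$ is conditionally centered.

In any fixed unit direction, the summands in step 2 have variance at most $\ell\omega_x$ and size at most $\ell\sqrt{\omega_xx}$. The privacy noise has variance at most $\ell\omega_xx/(\rho n^2)$. Scalar Bernstein therefore gives, for each fixed $a$ and w.o.p.,

$$\langle a,\mathsf e\rangle_\Sigma^2\le\ell\,|a|_\Sigma^2\,v(x)/x,\qquad|\mathsf e|_\Sigma^2\le\ell v(x). \tag{19}$$

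The second bound follows by summing the first over an orthonormal basis.

The projection in step 2 does not increase the $|\cdot|_D$ distance to $\beta_{\le d}$. Each iteration therefore multiplies that distance by at most $Cn^{-c}$ and adds at most $C|\beta_{>d}|_\Sigma+\ell\sqrt{v(x)}$. By (14) and (16), w.o.p. and for every candidate at level $x$,

$$|b_x-\beta|_\Sigma^2\le\ell\min(\mathsf R_{\mathsf c},\,x^{-r_0}). \tag{20}$$

#### D.2 The selected filter

Consider the candidate at level $p(\alpha)$ whose grid point is nearest to $(\alpha,Q)$. Its objective differs from the objective at $(\alpha,Q)$ by a factor $1+o(1)$, uniformly in $H$. Also, by (16),

$$|\bar H_{\mathsf c}\beta_p^\circ-\beta|_\Sigma\le|(\bar H_{\mathsf c}-I)\beta_{\le d}|_\Sigma+C(\log n)^{1/4}d^{-r/2},$$

and the last term is $o(p^{-r/2})$. Lemma B.2 and (17) yield

$$\mathsf R_*:=\min_{\mathsf c}\mathsf R_{\mathsf c}\le(1+o(1))\Phi. \tag{21}$$

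Now fix candidates $\mathsf c,\mathsf c'$. Let $x$ be the level of $\mathsf c$, let $x'$ be the larger of the two levels, and put $\mathsf S=\mathsf R_{\mathsf c}+\mathsf R_{\mathsf c'}$. By (18)–(20), the two factors in $\hat E(\mathsf c,x')$ have the form $\mu+\delta+\mathsf e^{(i)}$, where

$$\mu=\bar H_{\mathsf c}\beta_x^\circ-\beta_{x'}^\circ,\qquad|\delta|_\Sigma^2\le n^{-c}\mathsf S .$$

The errors $\mathsf e^{(1)},\mathsf e^{(2)}$ are conditionally independent. W.o.p. they satisfy $|\mathsf e^{(i)}|_\Sigma^2\le\ell\mathsf S$ and $\langle a,\mathsf e^{(i)}\rangle_\Sigma^2\le n^{-c}|a|_\Sigma^2\mathsf S$ for each fixed $a$. Apply the latter with $a=\mu+\delta$, and conditionally with $a$ equal to the other error. Using also (17), the inner product in $\hat E(\mathsf c,x')$ equals $|\mu|_\Sigma^2+O(n^{-c}\mathsf S)$.

By Pythagoras,

$$|\mu|_\Sigma^2=|\bar H_{\mathsf c}\beta_x^\circ-\beta|_\Sigma^2-|\beta_{x'}^\circ-\beta|_\Sigma^2 .$$

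The last term cancels in $\hat\Delta$. There are at most $\ell$ pairs of candidates, so w.o.p. all of them satisfy

$$|\hat\Delta(\mathsf c,\mathsf c')-(\mathsf R_{\mathsf c}-\mathsf R_{\mathsf c'})|\le\varepsilon(\mathsf R_{\mathsf c}+\mathsf R_{\mathsf c'}),\qquad\varepsilon=n^{-c}.$$

The best candidate then has $\max_{\mathsf c'}\hat\Delta\le2\varepsilon\mathsf R_*$. Comparing the selected candidate $\mathsf c$ with it gives $(1-\varepsilon)\mathsf R_{\mathsf c}\le(1+3\varepsilon)\mathsf R_*$. By (21), w.o.p.,

$$\mathsf R_{\mathsf c}\le(1+o(1))\Phi. \tag{22}$$

#### D.3 The efficient correction

Condition on an outcome of Algorithm 1 for which (17), (20) and (22) hold. Let $\eta$ denote a quantity of at most $\ell(m^{-c}+n^{-c})$. Only finitely many such quantities occur, and their exponents do not depend on $C_*$. Choose $C_*$ so that each of them is at most $1/\log n$ for large $n$. Moment orders $q$ below are at most $2\log^2n$. For $m=\infty$, all measurement errors below vanish.

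*Step 1: the unobserved residual.* Let $\xi_*=\sigma^{-1}(y-\langle X,b\rangle)$. It is centered Gaussian, and (20) gives

$$1\le{\rm Var}\,\xi_*\le1+\ell x^{-r_0}. \tag{23}$$

Given $(X,y)$, the errors $\xi_a-\xi_*$ are independent and centered. By (15), $\|\xi_a-\xi_*\|_{L^s}\le Cs/\sqrt{m_1}$ for every $s\ge2$. Hölder's inequality and (6) bound the $j$th term of $\hat F$, for $1\le j\le k$, by $\ell x^{-1/2}\eta^j$ in $L^q$. Hence

$$\big\|\,\|\hat F-F(\xi_*)\|\,\big\|_{L^q}\le\eta\,x^{-1/2}. \tag{24}$$

The conditional bias is much smaller. By conditional independence,

$$\mathbb E[\hat F\mid X,y,\xi_0]=\sum_{j=0}^k\frac{F^{(j)}(\xi_0)}{j!}(\xi_*-\xi_0)^j .$$

This is a Taylor polynomial for $F(\xi_*)$. By (6), its remainder has $L^2$ norm at most $\ell\eta^{k+1}\le\ell(\log n)^{-\log n}$, which is tiny.

*Step 2: the scores.* Put $\Delta=X-\tilde X$. Then

$$w=u_{\le d}+\frac{\sigma_{\rm x}}{m_2}\sum_{l\in I''}\epsilon_l\varphi(t_l)+\mathsf r,\qquad\mathsf r=\frac1{m_2}\sum_{l\in I''}\Big(\Delta(t_l)\varphi(t_l)-\int\Delta\varphi\Big).$$

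In particular, $\mathbb E[w\mid X,y]=u_{\le d}$. Also, $w$ is independent of $\hat F$ given $(X,y)$.

With $j_0=\lceil m^{1/4}\rceil$, Assumption 1.2 and (15) give

$$\sup_t\|\Delta(t)\|_{L^q}\le C\sqrt q\,j_0^{(1-\gamma)/2}+Cqj_0/\sqrt{m_1}\le\eta .$$

Use (15) again, together with $|\varphi|\le C\sqrt d$ and $\|\Omega^{-1/2}\|\le\sqrt m/\sigma_{\rm x}$. This gives

$$\|\Omega^{-1/2}\mathsf r\|_{L^q}\le\eta\sqrt x,\qquad\|\Omega^{-1/2}w\|_{L^q}\le\ell\sqrt x. \tag{25}$$

By joint normality, $u_{\le d}=u^\perp+a_*\xi_*$, where $u^\perp$ is independent of $\xi_*$, ${\rm Cov}(u^\perp)\preceq S$ and $|S^{-1/2}a_*|\le1$. Define

$$w^\circ=u^\perp+\frac{\sigma_{\rm x}}{m_2}\sum_{l\in I''}\epsilon_l\varphi(t_l).$$

This vector is independent of $\xi_*$. By (6), (17), (24) and (25),

$$\chi=F(\xi_*)\Omega^{-1/2}w^\circ+\varrho,\qquad\|\varrho\|_{L^{\log^2n}}\le\eta,\qquad{\rm Cov}(w^\circ)\preceq(1+C/\log n)\,\Omega. \tag{26}$$

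*Step 3: clipping is inactive.* Given $\xi_*$ and $(t_l)_{l\in I''}$, the main term in (26) is centered Gaussian. The design enters its covariance only through $m_2^{-1}\sum_l\mathsf v_l\mathsf v_l^\top$, where

$$\mathsf v_l=\sigma_{\rm x}m_2^{-1/2}F(\xi_*)\Omega^{-1/2}\varphi(t_l).$$

By (6), $|\mathsf v_l|\le\ell$. By (15), this average is w.o.p. within $\eta$ of its mean given $\xi_*$, both in trace and in Frobenius norm.

Averaged over the design, the covariance is at most $(1+C/\log n)F(\xi_*)F(\xi_*)^\top$. So w.o.p. the conditional covariance has trace at most $1+C/\log n$ and operator norm at most $\eta$. A centered Gaussian vector with covariance $\mathsf C$ has length at most $\sqrt{{\rm tr}\,\mathsf C}+\sqrt{\|\mathsf C\|}\log n$ w.o.p. Hence

$$|\chi|\le1+C/\log n\le R\quad\text{w.o.p.}$$

Since $\mathbb E|\chi|^2\le C$, clipping has a tiny effect on $\mathbb E\chi$.

*Step 4: bias.* By Steps 1 and 2 and Gaussian integration by parts, up to a tiny error,

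$$\mathbb E\chi=\mathbb E[F(\xi_*)\Omega^{-1/2}u_{\le d}]=\sigma^{-1}\,\mathbb E[F'(\xi_*)]\,\Omega^{-1/2}S(\beta_x^\circ-b).$$

By (6), (14) and (23),

$$\|L\,\mathbb EF'(\xi_*)-G_{\mathsf c}\|\le\ell\sqrt{\omega_x}\,x^{-r_0}\le n^{-c}.$$

Moreover, $\tilde S^{-1/2}G_{\mathsf c}\Omega^{-1/2}=\bar H_{\mathsf c}\tilde S^{-1}$. Using (17) and (20), we obtain

$$|\mathbb E\hat\beta-\bar H_{\mathsf c}\beta_x^\circ|_\Sigma\le\ell n^{-c}|\beta_x^\circ-b|_\Sigma+\text{tiny}=o(\sqrt{\mathsf R_{\mathsf c}}). \tag{27}$$

*Step 5: variance.* Clipping cannot increase $|L\chi|$. By (26), (23) and the derivative bound in (6),

$$\|L\chi\|_{L^2}\le(1+o(1))\big(\mathbb E\|LF(\xi)\|_F^2\big)^{1/2}+\eta\|L\| .$$

By (6) and (16), $\|L\|^2/n\le\ell v(x)\le\ell\mathsf R_{\mathsf c}$. The last term therefore contributes $o(\mathsf R_{\mathsf c})$ to the variance. By (17) and (5),

$$\mathbb E|\hat\beta-\mathbb E\hat\beta|_\Sigma^2\le(1+o(1))\,\sigma^2\Big(\frac{\mathbb E|L\chi|^2}{n_2}+\frac{2R^2\|L\|_F^2}{\rho_xn_2^2}\Big)\le\sigma^2\|G_{\mathsf c}\|_{n,\rho}^2+o(\mathsf R_{\mathsf c}).$$

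Together with (27) and (22), this bounds the conditional risk by $(1+o(1))\Phi$.

On every outcome of Algorithm 1, the bounds imposed on $\tilde\Sigma$, $b$, $H_{\mathsf c}$ and $L$ keep the conditional risk below $n^C$. The excluded outcomes have tiny probability, so their contribution is tiny. This proves Theorem 3.4. ∎
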